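\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\LL}{\mathbf{L}}

\begin{document}

\title{The S-Procedure on Lattices via Unipotent Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a Slater condition, Yakubovich's S-Lemma certifies every implication $h(x)>0\Rightarrow g(x)\geq0$ between quadratic functions on $\R^n$ by a single multiplier. For arbitrary real coefficients, we determine the ways in which such an implication can hold on $\Z^n$ without holding on $\R^n$. Up to the common translation symmetries of $g$ and $h$, the set of real counterexamples must be essentially flat, stay near a two-dimensional plane, or lie between two level sets of a quadratic polynomial with integer coefficients. This statement contains Margulis' theorem on the Oppenheim conjecture, and it fails for three inequalities. We also characterize the constraints $h$ for which the S-Lemma holds on $\Z^n$ up to an additive constant. The proofs combine Ratner's theorems with an argument on Hessians that replaces the usual classification of intermediate subgroups. Both results extend to mixed-integer sets.
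\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%

The {\em S-Lemma} turns an implication between two quadratic inequalities into a statement about a single function. Throughout, a {\em quadratic function} is a polynomial of degree at most two with real coefficients. We call $g$ {\em copositive with $h$ on a set $X$} if $g(x)\geq0$ for all $x\in X$ with $h(x)>0$.

\begin{theorem}[S-Lemma, \cite{Yakubovich}]\label{real}
Let $g,h$ be quadratic functions on $\R^n$, where $h$ takes a positive value. Copositivity of $g$ with $h$ on $\R^n$ is equivalent to the existence of $\xi\geq0$ with $g-\xi h\geq0$ on $\R^n$.
\end{theorem}

The usual formulation has $h(x)\geq0$ in place of $h(x)>0$. The two agree, because $\{h>0\}$ is dense in $\{h\geq0\}$ once it is nonempty. The conclusion is a linear matrix inequality, so that a quadratic function can be minimized under one quadratic constraint by semidefinite programming. See \cite{Polik} for a survey.

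Hauser \cite{Hauser} derived Theorem \ref{real} from a property, {\em homogenization-convexity}, that depends only on the closure of the set of directions taken by the values $(g(x),h(x))$. Since the directions of integer vectors are dense, his criterion shows that for homogeneous $g$ and $h$ it suffices to test copositivity on $\Z^n$. For inhomogeneous functions this is false: every $g$ is copositive with $h(x)=x(1-x)$ on $\Z$. In this paper we find out what can go wrong.

Copositivity on $\Z^n$ says that the set of real counterexamples
\begin{equation*}
S:=\{x\in\R^n:\,h(x)>0,\ g(x)<0\}
\end{equation*}
is {\em lattice-free}, that is, disjoint from $\Z^n$. Let $R$ be the space of directions along which both $g$ and $h$ are constant; typically $R=\{0\}$. A {\em rational slab} is a set $\{x:\,|w^{\T}x|\leq C\}$ with $w\in\Z^n\setminus\{0\}$. A {\em $k$-tube} is the set of points within a fixed distance of a subspace $E\supseteq R$ with $\dim E/R\leq k$.

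\begin{theorem}[Lattice S-Lemma]\label{main}
Let $g,h$ be quadratic functions on $\R^n$, where $h$ takes a positive value, and let $g$ be copositive with $h$ on $\Z^n$. Then either there is $\xi\geq0$ with $g-\xi h\geq0$ on $\R^n$, or one of the following holds.
\begin{itemize}
\item[i)] {\em (Flat case.)} $S$ is covered by two rational slabs, or by one rational slab and a $1$-tube.
\item[ii)] {\em (Planar case.)} $S$ is contained in a $2$-tube.
\item[iii)] {\em (Arithmetic case.)} For some $\xi>0$ the function $g-\xi h$ is bounded below on $\R^n$, and there are $Q\in\Z[x]$ of degree two and a real $c\neq0$ such that $Q-ch$ is constant along the kernel of the Hessian of $g-\xi h$. In particular, $Q$ is bounded on $S$.
\end{itemize}
The slabs and the polynomial $Q$ can be chosen invariant under translation by $R$.
\end{theorem}

No rationality, convexity or nondegeneracy is assumed. In Section \ref{sec:sharp} we show that none of the three cases can be omitted, and that with three inequalities the dimension of the tubes cannot be bounded. The conditions are necessary ones: the theorem does not decide whether a given set of one of the three types is lattice-free, and the widths depend on $g$ and $h$.

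If one only asks that $g-\xi h$ be bounded below, the planar and arithmetic exceptions disappear, and the answer depends on $h$ alone. Write $h(x)=x^{\T}Ax+2b^{\T}x+d$ and $Z_h:=\{x\in\Z^n:\,h(x)>0\}$. An {\em asymptotic hyperplane} of $h$ is a set $\{x:\,v^{\T}(Ax+b)=0\}$ with $v^{\T}Av=0$ and $Av\neq0$. For a hyperbola these are the two asymptotes.

\begin{theorem}\label{bounded}
Let $h$ be a quadratic function such that $Z_h$ is not contained in a hyperplane. Then the following conditions are equivalent.
\begin{itemize}
\item[i)] For every quadratic function $g$ that is bounded below on $Z_h$ there is $\xi\geq0$ such that $g-\xi h$ is bounded below on $\R^n$.
\item[ii)] Every asymptotic hyperplane of $h$ that has an integer normal vector meets $Z_h$.
\end{itemize}
\end{theorem}

Condition ii) is vacuous when $A$ is semidefinite, and also when $A$ is invertible and $w^{\T}A^{-1}w\neq0$ for all $w\in\Z^n\setminus\{0\}$, hence for almost every $A$. For such constraints a linear matrix inequality decides whether the integer program $\inf\{g(x):\,x\in Z_h\}$ is bounded, whatever the objective.

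Two lines of earlier work meet here. The first is the geometry of integer programming. Lattice-free convex bodies are flat \cite{Khinchin}, and a feasible rational integer linear program is bounded exactly when its relaxation is \cite{Meyer}. Theorems \ref{main} and \ref{bounded} are nonconvex counterparts of these facts. Del Pia, Dey \& Molinaro \cite{DDM} showed that one rational quadratic inequality with linear side constraints has a small integer solution if it has any, and pointed out that Pell equations rule this out for two.

The second line starts with Margulis' proof of the Oppenheim conjecture \cite{Margulis}. Taking $h=q-\alpha$ and $g=q-\beta$ in Theorem \ref{main} shows that a nondegenerate indefinite form $q$ in $n\geq3$ variables takes dense values on $\Z^n$ unless it is a multiple of a rational form. Inhomogeneous forms were studied by Margulis \& Mohammadi \cite{MM}. Closest to our work are the density theorems for a quadratic form together with one linear form, due to Dani \& Margulis \cite{DM}, Gorodnik \cite{Gorodnik} and, in the inhomogeneous case, Bandi \& Ghosh \cite{BG}. Sargent \cite{Sargent} treated several linear forms on a rational quadric. We need a statement of this kind for any number of linear forms and in all degenerate situations, and we prove it as Theorem \ref{density}.

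The use of Ratner's theorem \cite{Ratner} to produce a rational algebraic group is standard, see \cite{BP,Gorodnik}. One then normally lists the groups that can occur. Instead, we show directly that an invariant polynomial of least degree must be quadratic. A second, simpler use of unipotent flows produces the multiplier $\xi$.

\subsection{Notation}

For a quadratic function $q$, we write $B_q$ for the symmetric matrix of its quadratic part. The directional derivative $\partial_aq$ is an affine function with gradient $2B_qa$. A function is {\em $K$-invariant} if it is constant on the cosets of the subspace $K$. A nonzero vector has {\em rational direction} if it is a multiple of an integer vector. A subspace $K\subseteq\R^n$ is {\em totally irrational} if no nonzero integer vector is orthogonal to it. Limits as $s\to\infty$ of functions of $(s,x)$ are understood to be locally uniform in $x$. We use three elementary facts.
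\begin{itemize}
\item[(F1)] If $K$ is totally irrational, then $\Z^n+K$ is dense in $\R^n$ (Kronecker). In particular, if the open strip between two parallel hyperplanes is lattice-free, its normal has rational direction.
\item[(F2)] For $F\in\Q[x]$, the space $\{a:\,\partial_aF=0\}$ is defined by rational linear equations. So if $F$ is invariant under a totally irrational subspace, it is constant.
\item[(F3)] If a quadratic function $q$ is unbounded below, then $q(x+sb)\to-\infty$ for some $b$. Hence $\{q<0\}$ contains arbitrarily large balls, and thus integer points. If $q$ is bounded below, then $B_q\succeq0$, $q$ is $\ker B_q$-invariant, and $\{q<0\}$ is bounded modulo $\ker B_q$.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%
\section{Parabolic Flows}
%%%%%%%%%%%%%%%%%%%%%%

We regard the affine group $\SL_n(\R)\ltimes\R^n$ as a subgroup of $\SL_{n+1}(\R)$, and write $\Gamma:=\SL_n(\Z)\ltimes\Z^n$. A {\em unipotent flow} is the one-parameter group $(u_s)_{s\in\R}$ generated by an affine vector field with nilpotent linear part. Translations $x\mapsto x+sv$ are the simplest examples. The only other ones we need are affine versions of the classical Eichler transformations.

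\begin{definition}\label{parabolic}
Let $q$ be a quadratic function, and let $a,b\in\R^n$ satisfy $a^{\T}B_qa=a^{\T}B_qb=0$. The {\em parabolic flow} of $(q,a,b)$ is the flow of the vector field $(\partial_aq)\,b-(\partial_bq)\,a$.
\end{definition}

\begin{lemma}\label{flow}
The parabolic flow is unipotent, preserves $q$, and is given by
\begin{equation}\label{formula}
u_sx=x+s\,\partial_aq(x)\,b-\bigl(s\,\partial_bq(x)+s^2\,\partial_aq(x)\,b^{\T}B_qb\bigr)\,a.
\end{equation}
A polynomial $F$ is invariant under it if and only if $\partial_aq\,\partial_bF=\partial_bq\,\partial_aF$.
\end{lemma}

\begin{proof}
The linear part of the field maps $\R^n$ into $\R a+\R b$, maps $b$ into $\R a$, and kills $a$, so it is nilpotent. Along the flow, $\partial_aq$ is constant and $\partial_bq$ has derivative $2\,\partial_aq\;b^{\T}B_qb$. Integration gives \eqref{formula}. The last condition says that the field annihilates $F$, and it holds for $F=q$.
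\end{proof}

The following theorem is the one deep ingredient of our proofs.

\begin{theorem}[Ratner \cite{Ratner}, Shah {\cite[Proposition 3.2]{Shah}}]\label{ratner}
\begin{itemize}
\item[i)] Let $U$ be a group generated by unipotent flows, and let $\LL$ be the smallest algebraic subgroup of $\SL_{n+1}(\C)$ that is defined over $\Q$ and contains $U$. Then the closure of $U\Gamma$ is $\LL(\R)^\circ\Gamma$, where $\LL(\R)^\circ$ is the identity component of the group of real points.
\item[ii)] For every unipotent flow $(u_s)$ there are $s_j\to+\infty$ and $\gamma_j\in\Gamma$ such that $u_{-s_j}\gamma_j$ tends to the identity.
\end{itemize}
\end{theorem}

Part ii) is a consequence of Ratner's theorem that each half-orbit is uniformly distributed in the closure of the whole orbit. It allows us to push an integer point into a set along any unipotent flow, even though the flow need not preserve $\Z^n$.

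\begin{lemma}\label{push}
Let $(u_s)$ be a unipotent flow and $X\subseteq\R^n$. Suppose that some $m\in\Z^n$ has a neighbourhood $N$ with $u_sN\subseteq X$ for all large $s$. Then $X$ contains an integer point.
\end{lemma}

\begin{proof}
With $s_j,\gamma_j$ as in Theorem \ref{ratner} ii), we have $u_{-s_j}\gamma_jm\in N$ for large $j$. Hence $\gamma_jm\in X\cap\Z^n$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\subsection{Rational Invariants}\label{sec:invariants}
%%%%%%%%%%%%%%%%%%%%%%

Let $U$ and $\LL$ be as in Theorem \ref{ratner} i). The group $\LL$ acts on $\C^n$ by affine maps.

\begin{lemma}\label{invariant}
\begin{itemize}
\item[i)] If the zero set of an irreducible $\varphi\in\C[x]$ lies in a proper Zariski closed $\LL$-stable subset of $\C^n$, then $\varphi$ is $\LL$-invariant.
\item[ii)] If $U\Z^n$ is not dense in $\R^n$, then $\LL$ has nonconstant invariant polynomials. Among those of least degree there is one with integer coefficients.
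\end{itemize}
\end{lemma}

\begin{proof}
The identity component of $\LL$ and the common kernel of all characters of $\LL$ are both defined over $\Q$, and both contain $U$. So $\LL$ is connected and has no nontrivial character.

i) The zero set of $\varphi$ is an irreducible component of the stable set, and hence is itself stable, by connectedness. Thus $\LL$ multiplies $\varphi$ by a character, which must be trivial.

ii) Suppose that all invariant polynomials are constant. By i), an invariant rational function then has neither zeros nor poles, unless it vanishes identically. So it is constant. By Rosenlicht's theorem that rational invariants separate generic orbits \cite{Rosenlicht}, $\LL$ has a Zariski open orbit $O$. By i) again, $\C^n\setminus O$ has codimension at least two, so $O\cap\R^n$ is connected and dense in $\R^n$. The orbits of $\LL(\R)^\circ$ in $O\cap\R^n$ are open, and therefore there is only one. It contains an integer point, as $\Z^n$ is Zariski dense. Theorem \ref{ratner} i) now shows that $U\Z^n$ is dense.

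Finally, the invariants of degree at most $d$ are the solutions of linear equations with rational coefficients, because $\LL$ is defined over $\Q$. They therefore have a basis in $\Z[x]$.
\end{proof}

The next lemma is the key step. Its proof uses the classical fact that the generic fibres of a gradient map are locally affine, and we recall the reason along the way.

\begin{lemma}\label{degree}
Let $K$ be totally irrational, and let $q$ be a quadratic function such that the affine functions $\partial_aq$, $a\in K$, span a space of dimension at least two. Let $F\in\Z[x]$ have least degree among the nonconstant $\LL$-invariant polynomials, and suppose that
\begin{equation}\label{factor}
\partial_aF=\Phi\,\partial_aq\qquad\text{for all }a\in K,
\end{equation}
where $\Phi$ is a rational function. Then $\Phi$ is a nonzero real constant and $F$ has degree two.
\end{lemma}

\begin{proof}
The denominator of $\Phi$ divides two linearly independent affine functions, so $\Phi$ is a polynomial. It is real, has degree less than $\deg F$, and is nonzero by (F2). Let $H(x)$ be the Hessian of $F$, and let $\Omega\subseteq\C^n$ be the Zariski open set on which its rank is maximal. Since $\LL$ acts affinely and preserves $F$, the set $\Omega$ is $\LL$-stable. Put
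\begin{equation*}
W:=\bigcap_{x\in\Omega}\range H(x).
\end{equation*}
For fixed $w$, the condition $w\in\range H(x)$ is Zariski closed in $\Omega$. The intersection may therefore be taken over any Zariski dense subset of $\Omega$. Taking $\Omega\cap\Q^n$, we see that $W$ is spanned by rational vectors.

We first show that $W\neq\{0\}$. Near $x\in\Omega$ the map $\nabla F$ has constant rank. Its local image is thus a manifold, with tangent space $\range H(x')$ at $\nabla F(x')$. Along the local fibre through $x$, this range is constant, and by symmetry of $H$ so is $\ker H(x')$. As this kernel is the tangent space of the fibre, the fibre is open in $x+\ker H(x)$. Hence $\nabla F$ is constant on all of $x+\ker H(x)$.

Choose $a\in K$ with $B_qa\neq0$. If $\partial_aF(x)\neq0$, then the product $\Phi\,\partial_aq$ is a nonzero constant on $x+\ker H(x)$, so both polynomial factors are constant there. It follows that $B_qa$ annihilates $\ker H(x)$, that is, $B_qa\in\range H(x)$. This holds for a Zariski dense set of $x$, so $B_qa\in W$.

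Fix a nonzero rational vector $w\in W$. As $K$ is totally irrational, there is $b\in K$ with $w^{\T}b=1$. By the assumption on $q$, there is also $e\in K$ with $w^{\T}e=0$ and $\partial_eq\neq0$.

Now suppose that $\Phi$ has an irreducible factor $\varphi$ over $\C$, with zero set $Z$. Since $\deg\varphi<\deg F$, this factor is not invariant, and so $Z$ meets $\Omega$ by Lemma \ref{invariant} i). Near a smooth point of $Z$ in $\Omega$, choose a holomorphic vector field $\eta$ with $H\eta=w$. Differentiating along $\eta$ gives
\begin{equation*}
\eta(\partial_bF)=w^{\T}b=1,\qquad \eta(\partial_eF)=w^{\T}e=0.
\end{equation*}
By \eqref{factor}, both $\partial_bF$ and $\partial_eF$ vanish on $Z$. The first equation shows that $\eta$ is transversal to $Z$, so the trajectories through $Z$ fill an open set. The second shows that $\partial_eF$ vanishes on this set. This contradicts $\partial_eF=\Phi\,\partial_eq\neq0$.

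Thus $\Phi$ is constant, and $F-\Phi q$ is $K$-invariant. If $\deg F>2$, the leading form of $F$ would be $K$-invariant, contrary to (F2). Since some $\partial_aq$ with $a\in K$ is nonconstant, $\deg F=2$.
\end{proof}

We can now describe the values of a quadratic function at the integer points near a coset of any subspace that carries a nontrivial parabolic flow.

\begin{theorem}\label{density}
Let $q$ be a quadratic function and $K\subseteq\R^n$ a subspace. Suppose that there are $a,b\in K$ such that $a^{\T}B_qa=a^{\T}B_qb=0$ and $\partial_aq,\partial_bq$ are linearly independent. Then exactly one of the following holds.
\begin{itemize}
\item[i)] The set $\{(q(x),x+K):\,x\in\Z^n\}$ is dense in $\R\times\R^n/K$.
\item[ii)] There are a nonconstant $Q\in\Z[x]$ of degree at most two and $c\in\R$ such that $Q-cq$ is $K$-invariant.
\end{itemize}
If $K$ is totally irrational, then in ii) necessarily $c\neq0$ and $\deg Q=2$.
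\end{theorem}

\begin{proof}
The last sentence follows from (F2) and the identity $\partial_eQ=c\,\partial_eq$ for $e\in K$. Under ii), $Q$ defines a nonconstant continuous function on $\R\times\R^n/K$ that takes integer values on the set in i). So i) and ii) exclude each other.

Suppose that i) fails. If $K$ is not totally irrational, then ii) holds with $Q$ linear and $c=0$. We may therefore assume that it is. Call $e\in K$ {\em null} if $e^{\T}B_qe=0$, and put
\begin{equation*}
e^\perp:=\{e'\in K:\,e^{\T}B_qe'=0\},\qquad K_0:=\{e\in K:\,\partial_eq=0\}.
\end{equation*}
Let $U$ be generated by the parabolic flows of all $(q,e,e')$ with $e$ null and $e'\in e^\perp$. It preserves the map $x\mapsto(q(x),x+K)$. This map has dense image on $\R^n$, because $q(x+sa)=q(x)+s\,\partial_aq(x)$. Consequently $U\Z^n$ is not dense in $\R^n$, and Lemma \ref{invariant} ii) provides an invariant $F\in\Z[x]$ of least positive degree.

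For a null vector $e\notin K_0$, put $\Phi_e:=\partial_eF/\partial_eq$. By Lemma \ref{flow},
\begin{equation*}
\partial_{e'}F=\Phi_e\,\partial_{e'}q\qquad\text{for all }e'\in e^\perp.
\end{equation*}
If $e^\perp=K$ for one such $e$, this is \eqref{factor}. Otherwise $B_q$ is nondegenerate on $K/K_0$, and the existence of $a$ and $b$ shows that it is indefinite there and that $\dim K/K_0\geq3$. Any two of the hyperplanes $e^\perp$ then share a vector outside $K_0$, so all $\Phi_e$ coincide. The null vectors of an indefinite form span the space, and \eqref{factor} follows again. By Lemma \ref{degree}, ii) holds with $Q=F$ and $c=\Phi$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\subsection{Multipliers}\label{sec:multipliers}
%%%%%%%%%%%%%%%%%%%%%%

It is convenient to treat the two inequalities symmetrically. Let $f_1,f_2$ be quadratic functions, let $S=\{f_1<0,\,f_2<0\}$, and let $R$ be the space of directions along which both are constant. A {\em multiplier} is a nonzero pair $\lambda_1,\lambda_2\geq0$ such that $\lambda_1f_1+\lambda_2f_2$ is bounded below on $\R^n$.

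Whenever a nontrivial nonnegative combination is convex, we can relabel the $f_i$ and rescale them by positive numbers so that it reads $P=f_1+\theta f_2$ with $\theta\in\{0,1\}$. We then write
\begin{equation}\label{normal}
q:=f_2,\quad B:=B_q,\quad K:=\ker B_P,\quad\text{so that}\quad S=\{q<0,\ P<\theta q\}.
\end{equation}
Null vectors of $K$ and the subspaces $a^\perp\subseteq K$ refer to $B$, as in the last proof.

\begin{lemma}\label{without}
Suppose that $S$ is lattice-free and that there is no multiplier. Then \eqref{normal} can be arranged with $\theta=1$, and the following hold.
\begin{itemize}
\item[i)] $\dim K/R\leq2$, and there is a null vector $v\in K$ such that $\partial_vP=-1$ and $Bv$ is nonzero with rational direction.
\item[ii)] $S$ is covered by two rational slabs, or by one rational slab and a $1$-tube. The slabs are $R$-invariant.
\end{itemize}
\end{lemma}

\begin{proof}
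Note first that there is no direction $v$ with $f_i(x+sv)\to-\infty$ for both $i$ and all $x$, since $S$ would then contain arbitrarily large balls.

{\em Step 1: $\ker B_{f_1}\cap\ker B_{f_2}=R$.} Suppose that $a\notin R$ lies in both kernels. The slopes $\sigma_i=\partial_af_i$ are constants, not both zero, and $\sigma_1\sigma_2\leq0$ by the opening remark. We may assume that $\sigma_2=1$ and $\sigma_1\leq0$. The function $G=f_1-\sigma_1f_2$ is constant along $a$, and it is unbounded below because there is no multiplier. By (F3), $G(x+sb)\to-\infty$ for some $b$. The parabolic flow of $(f_2,a,b)$ preserves $f_2$ and satisfies $u_sx\in x+sb+\R a$. Hence $f_1(u_sx)\to-\infty$. As $f_2$ is unbounded below, it is negative at some integer point, and Lemma \ref{push} produces an integer point of $S$. This is a contradiction.

{\em Step 2: a convex combination.} By the opening remark, the forms $B_{f_1}$ and $B_{f_2}$ are never both negative. So either $B_{f_2}\succeq0$, or Theorem \ref{real} gives $B_{f_1}+\xi B_{f_2}\succeq0$ for some $\xi\geq0$. We may thus adopt \eqref{normal}. For $a\in K$ we have
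\begin{equation*}
P(x+a)=P(x)-\tau(a),
\end{equation*}
where $\tau$ is a linear form on $K$. It is nonzero, as $P$ is unbounded below. By Step 1, $Ba\neq0$ for all $a\in K\setminus R$.

{\em Step 3: for every null vector $a\in K\setminus R$,}
\begin{equation}\label{dichotomy}
\begin{aligned}
\tau(a)\neq0\quad&\Longrightarrow\quad\text{all vectors of $a^\perp$ are null},\\
\tau(a)=0\quad&\Longrightarrow\quad\tau\text{ vanishes on }a^\perp.
\end{aligned}
\end{equation}
The affine function $\partial_aq$ is nonconstant, and it is constant along $a$. Translating a large ball in the half-space $\{\pm\partial_aq>0\}$ far in the direction $\mp a$ makes $q$ negative on it. So both sets $\{q<0,\ \pm\partial_aq>0\}$ contain integer points. For $b\in a^\perp$, the parabolic flow of $(q,a,b)$ preserves $q$, and by \eqref{formula},
\begin{equation*}
P(u_sx)=P(x)-s\bigl(\partial_aq(x)\,\tau(b)-\partial_bq(x)\,\tau(a)\bigr)+s^2\,\partial_aq(x)\,\tau(a)\,b^{\T}Bb.
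\end{equation*}
If $b$ violated \eqref{dichotomy}, this would tend to $-\infty$ on one of the two sets, contradicting Lemma \ref{push}.

{\em Step 4: there is a null vector $v\in K$ with $\tau(v)=1$.} If $B$ is indefinite on $K$, the null vectors span $K$, and the claim is clear. If $B$ is semidefinite on $K$ and has a null vector $a\notin R$, then $a^\perp=K$, and $\tau(a)\neq0$ by \eqref{dichotomy}.

It remains to exclude that $B$ is definite on $K/R$. In that case $B_P+\varepsilon B$ is positive definite on $\R^n/R$ for small $\varepsilon$ of the appropriate sign, so $P+\varepsilon q$ is bounded below. This yields a multiplier, unless $\theta=0$ and $B$ is negative definite on $K/R$. But then any $v\in K$ with $\tau(v)=1$ contradicts the opening remark.

{\em Step 5: proof of i).} Let $v\in K$ be any null vector with $\tau(v)=1$. Then
\begin{equation*}
f_2(x+sv)=f_2(x)+s\,\partial_vq(x),\qquad f_1(x+sv)=f_1(x)-s\bigl(1+\theta\,\partial_vq(x)\bigr).
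\end{equation*}
By Lemma \ref{push}, the set $\{\partial_vq<0,\ 1+\theta\,\partial_vq>0\}$ is lattice-free. It cannot be a half-space, so $\theta=1$, and $Bv$ has rational direction by (F1).

If $\dim v^\perp/R\geq2$, there would be $a\in v^\perp\setminus R$ with $\tau(a)=0$. This vector is null by the first line of \eqref{dichotomy}, and $v\in a^\perp$ contradicts the second. Hence $v^\perp=\R v+R$ and $\dim K/R\leq2$.

{\em Step 6: proof of ii).} Write $P=\|y\|^2-t$, where $y$ is a system of linear coordinates on $\R^n/K$ and $t$ is affine, with $\partial_at=\tau(a)$ for $a\in K$. On $S=\{P<q<0\}$ we have
\begin{equation}\label{bounds}
\|y\|^2<t,\qquad |q|<t.
\end{equation}
All functions below are $R$-invariant, and $C$ denotes constants independent of $x\in S$.

Suppose that $K=\R v+R$. Then $q-t\,\partial_vq$ is $K$-invariant, so it is a quadratic function of $y$. By \eqref{bounds}, $t\,|\partial_vq|\leq C(1+t)$. This bounds $\partial_vq$ where $t\geq1$, and the rest of $S$ is bounded modulo $R$. So $S$ lies in one rational slab.

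Suppose that $\dim K/R=2$. As $v^\perp\neq K$, there is a null vector $v'\in K$ with $2v^{\T}Bv'=1$. Put $X=\partial_vq$ and $Y=\partial_{v'}q$. Then $(X,Y,y)$ are affine coordinates on $\R^n/R$. Differentiation along $v$ and $v'$ shows that $q-XY$ and $t-\tau(v')X-Y$ depend only on $y$. From \eqref{bounds} we obtain
\begin{equation*}
|XY|\leq C(1+t),\qquad t\leq C\bigl(1+|\tau(v')X|+|Y|\bigr).
\end{equation*}
Hence $\min(|X|,|Y|)$ is bounded on $S$. A bound on $|X|$ confines $x$ to a rational slab. If $\tau(v')\neq0$, the same is true of a bound on $|Y|$, by Step 5 applied to $v'/\tau(v')$. If $\tau(v')=0$, a bound on $|Y|$ also bounds $t$ and $y$, and so confines $x$ to a tube around $\R v'+R$.
\end{proof}

\begin{lemma}\label{with}
Suppose that $S$ is nonempty and lattice-free, and that \eqref{normal} holds with $P$ bounded below. Then $S$ lies in an $R$-invariant rational slab or in a $2$-tube, or else $\theta=1$ and $Q-cq$ is $K$-invariant for some $Q\in\Z[x]$ of degree two and some $c\neq0$.
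\end{lemma}

\begin{proof}
By (F3), $P$ is $K$-invariant and $S\subseteq\{P<0\}$ is bounded modulo $K$. Moreover, $R=\{a\in K:\,\partial_aq=0\}$. If a nonzero integer vector is orthogonal to $K$, it defines the required slab. We may thus assume that $K$ is totally irrational. By (F1), every nonempty open $K$-invariant set then contains an integer point.

Let $\theta=0$. If $a^{\T}Ba<0$ for some $a\in K$, translation along $a$ pushes a neighbourhood of an integer point of $\{P<0\}$ into $S$, contrary to Lemma \ref{push}. So $B$ is positive semidefinite on $K$. If $a\in K\setminus R$ is null, then $\partial_aq$ is nonzero and $K$-invariant. Translation along $a$ or $-a$ then does the same for an integer point of $\{P<0,\ \partial_aq\neq0\}$. Hence $B$ is positive definite on $K/R$. Since $q<0$ on $S$, it follows that $S$ is bounded modulo $R$.

Let $\theta=1$. Now $\inf P<q<0$ on $S$. If $B$ is definite on $K/R$, then $S$ is again bounded modulo $R$, and if $\dim K/R\leq2$, then $S$ lies in a $2$-tube. Otherwise there is a null vector $a\in K\setminus R$, and $\dim a^\perp/R\geq2$, so Theorem \ref{density} applies. The set $S=\{P<q<0\}$ is the preimage of a nonempty open subset of $\R\times\R^n/K$ under $x\mapsto(q(x),x+K)$. Alternative i) of that theorem therefore fails, and alternative ii) holds.
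\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of the Lattice S-Lemma}
%%%%%%%%%%%%%%%%%%%%%%

We apply the last two lemmas to the pair $g,-h$. When $\theta=1$, the function $P$ is a positive multiple of $g-\xi h$ for some $\xi>0$. The conclusions of the lemmas then do not depend on which of $f_1,f_2$ is called $q$, and we take $q$ to be a negative multiple of $h$. We begin with Theorem \ref{main}.

\begin{proof}
If $S$ is empty, Theorem \ref{real} gives $\xi$. If there is no multiplier, Lemma \ref{without} gives case i). Otherwise Lemma \ref{with} gives one of the cases i), ii), iii). In case iii), $S$ is bounded modulo $K$, and $0<\xi h<-\inf(g-\xi h)$ on $S$. Hence $Q=ch+(Q-ch)$ is bounded on $S$. It is $R$-invariant because $R\subseteq K$.
\end{proof}

Next we prove Theorem \ref{bounded}.

\begin{proof}
ii) $\Rightarrow$ i). After adding a constant to $g$, we may assume that $S$ is lattice-free.

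Suppose first that $h$ is bounded above. Then $h$ is invariant under $K=\ker B_h$. Apply Lemma \ref{push} to the translations along $\pm a$, for $a\in K$, at the points of $Z_h$. It shows that $a^{\T}B_ga\geq0$, and that in the case of equality $\partial_ag$ vanishes on $Z_h$. Since $Z_h$ lies in no hyperplane, equality forces $a\in R$. So $B_g$ is positive definite on $K/R$, while $-B_h\succeq0$ has kernel $K$. For large $\xi$ the matrix $B_g-\xi B_h$ is therefore positive definite on $\R^n/R$, and $g-\xi h$ is bounded below.

Suppose now that $h$ is unbounded above and that no suitable $\xi$ exists. Then there is no multiplier. Let $v$ be given by Lemma \ref{without} i). The set $\Sigma=\{\partial_vh=0\}$ is an asymptotic hyperplane with an integer normal, so it contains a point $m\in Z_h$. It is parallel to $v$, and $\Sigma\cap\Z^n$ is an affine lattice of full rank in $\Sigma$. On $\Sigma$, translation along $v$ preserves $h$ and sends $g$ to $-\infty$. Lemma \ref{push}, applied within $\Sigma$ at the point $m$, gives an integer point of $S$. This is a contradiction.

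i) $\Rightarrow$ ii). Suppose that the asymptotic hyperplane $\Sigma=\{\partial_vh=0\}$ has an integer normal and misses $Z_h$. In linear coordinates $(y,t)$ in which $v$ is the last basis vector, $h=t\beta(y)+h_0(y)$ with $\beta=\partial_vh$. The set $\beta(\Z^n)$ is an arithmetic progression. We can thus choose $\varepsilon>0$ such that every integer point with $|\beta|<2\varepsilon$ lies in $\Sigma$. Choose $C>0$ with $|h_0(y)|\leq C(1+\|y\|^2)$, and put
\begin{equation*}
g:=h+C(1+\|y\|^2)-\varepsilon t.
\end{equation*}
On $S$ we have $0<h<\varepsilon t$ and $|h_0|<\varepsilon t$, whence $|\beta|<2\varepsilon$. An integer point of $S$ would thus lie in $\Sigma\cap Z_h$, which is empty. So $g\geq0$ on $Z_h$. On the other hand, fix $y$ with $\beta(y)=\varepsilon/2$ and let $t\to\infty$. Then $h\to+\infty$ and $g\to-\infty$, so that $g-\xi h$ is unbounded below for every $\xi\geq0$.
\end{proof}

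The same tools give a condition on the data under which integrality costs nothing.

\begin{corollary}\label{exact}
Suppose that $g-\xi h$ is convex for some $\xi>0$, and that $K=\ker(B_g-\xi B_h)$ has the following properties: $\dim K/R\geq3$, the form $B_h$ is indefinite on $K$, and no nonconstant integer polynomial of degree at most two is the sum of a multiple of $h$ and a $K$-invariant function. Then
\begin{equation*}
\inf_{x\in Z_h}g(x)=\inf_{x\in\R^n}\bigl(g(x)-\xi h(x)\bigr).
\end{equation*}
\end{corollary}

\begin{proof}
The inequality $\geq$ is trivial. Since $B_h$ is indefinite on $K$, the function $P=g-\xi h$ is, up to scaling, the only nontrivial nonnegative combination of $g$ and $-h$ that is convex. If $P$ is unbounded below, there is no multiplier. As $\dim K/R\geq3$, Lemma \ref{without} i) then shows that $\{h>0,\ g<\gamma\}$ contains an integer point for every $\gamma$. If $P$ is bounded below, it is $K$-invariant. Theorem \ref{density} then provides integer points with $0<h<\varepsilon$ and $P<\inf P+\varepsilon$, for every $\varepsilon>0$.
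\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\subsection{Sharpness}\label{sec:sharp}
%%%%%%%%%%%%%%%%%%%%%%

The first three examples show that, for every $n\geq3$, each case of Theorem \ref{main} occurs without the other two. In all examples $R=\{0\}$.

\begin{example}[Flat case]
Let $X=x_1-\frac12$, $Y=x_2-\frac12$, $w=(x_3,\dots,x_n)$ and $S=\{\|w\|^2-\frac14(X+Y)<XY<0\}$. Then $S$ is lattice-free, and cases ii) and iii) fail.
\end{example}

\begin{proof}
At integer points $|X|,|Y|\geq\frac12$, so $|XY|\geq\frac14(|X|+|Y|)$, and the point is not in $S$. The set $S$ contains the solid paraboloid $\{X=-\frac18,\ \|w\|^2<\frac18Y-\frac1{32}\}$ and its mirror image under $X\leftrightarrow Y$. No $2$-tube contains both. Along the axis of the paraboloid both defining functions tend to $-\infty$, so there is no multiplier.
\end{proof}

\begin{example}[Planar case]
There are $M\in\SL_n(\R)$ and $\delta>0$ such that, with $(z_1,z_2,y)=Mx$, the set $S=\{\|y\|^2-\delta<2z_1z_2<0\}$ is lattice-free, and cases i) and iii) fail.
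\end{example}

\begin{proof}
Let $d_s=\mathrm{diag}(e^s,e^{-s},1,\dots,1)$. By Kleinbock \& Margulis \cite{KM}, the matrices $M$ for which the lattices $d_sM\Z^n$, $s\in\R$, stay in a compact set have full Hausdorff dimension in $\SL_n(\R)$. For such $M$ there is $\delta>0$ with
\begin{equation*}
2|z_1z_2|+\|y\|^2=\inf_s\|d_sMx\|^2\geq\delta\qquad\text{for all }x\in\Z^n\setminus\{0\},
\end{equation*}
so $S$ is lattice-free. Avoiding countably many proper subvarieties, we may assume that no nonzero rational form vanishes at $M^{-1}e_1$ or $M^{-1}e_2$. The set $S$ contains a curve going to infinity in each of these two directions, and along these curves every nonconstant integer polynomial tends to infinity in absolute value. A $1$-tube can accommodate only one of the two directions.
\end{proof}

\begin{example}[Arithmetic case]
For a nondegenerate indefinite form $Q\in\Z[x]$, the set $S=\{0<Q<1\}$ is lattice-free, and cases i) and ii) fail.
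\end{example}

\begin{proof}
Every null direction of $Q$ is a limit direction of $S$. For $n\geq3$ the null cone is not contained in finitely many hyperplanes.
\end{proof}

Like the real S-Lemma, Theorem \ref{main} is special to two inequalities.

\begin{example}
For every $k\geq1$ there is a lattice-free set in $\R^{2k+3}$, defined by three strict quadratic inequalities, that is not covered by finitely many $k$-tubes and sets $\{|Q|\leq C\}$ with $Q\in\Z[x]$ nonconstant of any degree.
\end{example}

\begin{proof}
Consider
\begin{equation*}
T=\{(s,z,r,y)\in\R\times\R^k\times\R\times\R^{k+1}:\ \|z\|^2<s,\ \ r^2+\|y\|^2<2r,\ \ sr<1\}.
\end{equation*}
For large $s$, its section at height $s$ has volume $O(s^{k/2}\,s^{-1}\,s^{-(k+1)/2})=O(s^{-3/2})$. So $T$ has finite volume. Apply an invertible linear map that makes the volume less than one and sends the $s$-axis to a line on which no nonzero rational form vanishes. Some translate $T'$ of the image is lattice-free.

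The closure of $T'$ contains a copy of the solid paraboloid $\{\|z\|^2<s\}$, which spans an affine space $E$ of dimension $k+1$. Each covering set meets $E$ inside a set $\{|p|\leq C\}$, where $p(s,z)$ is a nonconstant real polynomial. Let $N\geq3$ exceed the degrees of these finitely many polynomials. The curve $z_i=t^{N^i}$, $s=t^{N^{k+1}}$ lies in the paraboloid for large $t$, and every $|p|$ tends to infinity along it.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%
\subsection{Generalization to Mixed-Integer Sets}
%%%%%%%%%%%%%%%%%%%%%%

Because irrational coefficients are allowed, continuous variables can be simulated by integer ones.

\begin{theorem}\label{mixed}
Theorems \ref{main} and \ref{bounded} remain true when $\Z^n$ is replaced by $\Lambda=\Z^p\times\R^{n-p}$, provided that rational slabs, integer normal vectors and the polynomial $Q$ are required to involve only the first $p$ variables.
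\end{theorem}

\begin{proof}
Define $\rho:\R^p\times\R^{n-p}\times\R^{n-p}\to\R^n$ by $\rho(x,x',x'')=(x,\,x'+\sqrt2\,x'')$. It maps $\Z^{2n-p}$ onto a dense subset of $\Lambda$. So the open set $S$ misses $\Lambda$ if and only if $\rho^{-1}(S)$ is lattice-free.

Apply Theorem \ref{main} to $g\circ\rho$ and $h\circ\rho$, whose space of constant directions is $\rho^{-1}(R)\supseteq\ker\rho$. The smallest rational subspace containing $\ker\rho$ is $\{x=0\}$. By (F2), the resulting slabs and polynomial $Q$ therefore depend only on $x$. Moreover, $\rho$ maps $k$-tubes into $k$-tubes. This proves the extension of Theorem \ref{main}.

For the same reason, the asymptotic hyperplanes of $h\circ\rho$ with integer normal are the preimages of those of $h$ with a normal in $\Z^p\times\{0\}$. If one of the latter meets $\Lambda\cap\{h>0\}$, then by density its preimage meets $Z_{h\circ\rho}$. Likewise, $Z_{h\circ\rho}$ lies in no hyperplane. Indeed, it is within bounded distance of every point of $\ker\rho$, so such a hyperplane would be the preimage of one containing $\Lambda\cap\{h>0\}$. Hence the implication ii) $\Rightarrow$ i) of Theorem \ref{bounded} carries over. The proof of i) $\Rightarrow$ ii) applies to $\Lambda$ without change.
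\end{proof}

\end{document}
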